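\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Cl}{Cl}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}

\title{Not all flag $d$-polytopes are weakly $(d-12)$-decomposable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Provan and Billera bounded the diameter of a simplicial polytope in terms of the dimension $k$ of the faces needed to take its boundary apart while keeping it pure. For a $d$-polytope, $k=d-1$ always suffices. We construct, for every $d\ge 12$, a flag simplicial $d$-polytope that is not weakly $(d-12)$-decomposable. This is optimal up to the additive constant, and it happens in a class of polytopes that satisfies the Hirsch bound. We also show that, for fixed $d\ge4$, almost no simplicial $d$-polytope is weakly $(d-4)$-decomposable. This holds for combinatorial types counted by number of facets, and for convex hulls of uniform random points in a ball.
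\end{abstract}

\section{Introduction}

The diameter of a polytope limits how fast the simplex method can be, whatever the pivot rule. In polar form, the Hirsch conjecture predicted that two facets of a simplicial $d$-polytope with $n$ vertices are always joined by a facet-ridge path of length at most $n-d$. Santos \cite{Santos} disproved it, but the methods that were invented to attack it still prove diameter bounds for many classes of polytopes; see the surveys \cite{KK,SantosSurvey}.

One of these methods is due to Provan and Billera \cite{PB}. If a complex can be reduced to a simplex by deleting faces of dimension at most $k$, staying pure throughout, then its diameter is at most twice its number of $k$-faces. Such a complex is called weakly $k$-decomposable. De Loera and Klee \cite{DK} found polars of transportation polytopes that are not weakly $0$-decomposable. H\"ahnle, Klee and Pilaud \cite{HKP} showed that the same family contains $d$-polytopes that are not weakly $k$-decomposable for $k$ up to about $\sqrt{2d}$. This is the best published bound that we know of. In the other direction, shellability \cite{BM} implies that $k=d-1$ always works.

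These examples leave two hopes for the method. The first is that it might work for \emph{flag} polytopes, those whose boundary is determined by its graph as a clique complex. The examples of \cite{DK,HKP} are not flag. Barycentric subdivisions of polytopes are flag and $0$-decomposable \cite{PB}, and Adiprasito and Benedetti \cite{AB} proved that all flag polytopes satisfy the Hirsch bound. The second hope is that the examples are rare, so that the method works for a typical polytope.

We show that both hopes fail, even for $k$ within a constant of $d$. For every $d\ge12$ there is a flag simplicial $d$-polytope that is not weakly $(d-12)$-decomposable (Theorem~\ref{flag}). For every fixed $d\ge4$, a random simplicial $d$-polytope is not weakly $(d-4)$-decomposable, with probability tending to one (Theorem~\ref{random}). Here the polytope is either a uniformly chosen combinatorial type with at most $N$ facets, or the convex hull of $n$ uniform points in a ball, and $N$ or $n$ tends to infinity. In particular, in these models almost no polytope of dimension $d\ge 4$ is weakly vertex-decomposable.

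The proofs rest on a subcomplex, which we call a weave, in which many links pass through the same vertices in incompatible orders. A weave forces the deletion of a large face, provided that certain smaller faces are deleted late. In a flag polytope our construction has exponentially many such faces, and the main work is to make all of them late at once. We do this with structural Ramsey theory, which takes over the role that the pigeonhole principle plays in \cite{DK}.

Section~\ref{background} contains definitions and tools. Weaves are introduced in Section~\ref{weaves}, the flag examples are built in Section~\ref{flagsection}, and random polytopes are treated in Section~\ref{randomsection}.

\section{Definitions and background}\label{background}

\subsection{Weak $k$-decomposability}

Let $\Delta$ be a simplicial complex. The \textbf{link} of a face $\mu$ consists of the faces $\nu$ disjoint from $\mu$ with $\mu\cup\nu\in\Delta$. The \textbf{deletion} $\Delta-\mu$ consists of the faces not containing $\mu$. For a face $\mu$ and a vertex $x$ we abbreviate $\mu\cup\{x\}$ and $\mu\setminus\{x\}$ to $\mu+x$ and $\mu-x$. Joins are denoted by $*$, and a face in a join stands for the simplex that it spans.

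The clique complex of a graph $\Gamma$ is $\Cl(\Gamma)$. A complex is \textbf{flag} if it is the clique complex of its graph. We write $O_q$ for the boundary of the $q$-dimensional cross-polytope, which is the join of $q$ pairs of \textbf{antipodal} vertices. It is flag and has $2^q$ facets, and $O_0=\{\emptyset\}$.

A \textbf{polytopal $(d-1)$-sphere} is the boundary complex of a simplicial $d$-polytope, and we attribute its properties to the polytope. Each of its ridges lies in two facets. The \textbf{boundary} of a set of facets is the set of ridges lying in exactly one of them. We will often identify a link by using that a simplicial sphere cannot properly contain a sphere of the same dimension.

\begin{definition}[\cite{PB}]
A pure $(d-1)$-dimensional complex $\Delta$ is \textbf{weakly $k$-decomposable} if there are pure $(d-1)$-dimensional complexes $\Delta=\Delta_0,\Delta_1,\dots,\Delta_l$ such that $\Delta_l$ is a simplex and $\Delta_i=\Delta_{i-1}-\tau_i$ for a face $\tau_i\in\Delta_{i-1}$ of dimension at most $k$. We call this sequence a \textbf{weak decomposition} with \textbf{shedding faces} $\tau_i$.
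\end{definition}

Every $k$-decomposable complex in the sense of \cite{PB} is weakly $k$-decomposable, so our results apply to that stronger notion as well.

Fix a weak decomposition of a polytopal sphere $\Delta$. The \textbf{lifetime} of a face $\mu$ is $t(\mu)=i$ if $\mu\in\Delta_{i-1}\setminus\Delta_i$, and $t(\mu)=\infty$ if $\mu\in\Delta_l$. Exactly one facet has infinite lifetime.

\begin{lemma}\label{life}
Let $\mu$, $\mu'$ and $\varphi$ be faces of $\Delta$.
\begin{enumerate}
\item[(a)] The lifetime of $\mu$ is the largest lifetime of a facet containing $\mu$.
\item[(b)] If $t(\mu)=t(\mu')$, then $t(\mu\cap\mu')=t(\mu)$.
\item[(c)] If $t(\mu)=i<\infty$, then $\tau_i=\{x\in\mu: t(\mu-x)>i\}$.
\item[(d)] Let $\mathcal R$ be a nonempty set of facets containing $\varphi$, all with lifetime less than $t(\varphi)$. Then some ridge in the boundary of $\mathcal R$ contains $\varphi$ and has a larger lifetime than every member of $\mathcal R$.
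\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the purity of the complexes $\Delta_i$. If $t(\mu)=i<\infty$, then $\tau_i\subseteq\mu$, all subsets of $\mu$ lie in $\Delta_{i-1}$, and those deleted at step $i$ are the ones containing $\tau_i$. This gives (c) and the finite case of (b). The infinite case of (b) is clear.

For (d), let $\sigma\in\mathcal R$ have the largest lifetime $i$. Since $t(\varphi)>i$, there is a vertex $x\in\tau_i\setminus\varphi$. The ridge $\sigma-x$ contains $\varphi$, and $t(\sigma-x)>i$ by (c). By (a), the second facet containing this ridge is not in $\mathcal R$.
\end{proof}

\subsection{Operations on polytopes}

For general facts on polytopes and regular triangulations see \cite{DRS,Ziegler}. Consider finitely many labelled points in $\R^{m-1}$, each with a height. A \textbf{lower facet} is an affinely independent set $F$ of $m$ of the points such that the affine function interpolating the heights on $F$ is strictly smaller than the height at every other point.

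The next lemma is a variant of the usual construction of regular refinements. It lets us subdivide one face in different ways in the different facets around it. Let $\Delta$ be the boundary of a simplicial $d$-polytope lying in an affine hyperplane of $\R^{d+1}$ that misses the origin, and let $o$ be an interior point. Let $\rho$ be a face with $m\ge2$ vertices and link $C$. For each facet $\varphi$ of $C$, let $h_\varphi$ be the linear functional that vanishes on $\rho\cup\varphi$ and has $h_\varphi(o)=1$. It is positive on all other vertices.

\begin{lemma}\label{refine}
Let $A$ be a finite set of labelled points in the relative interior of $\conv\rho$. Choose $z_x\in\R^{d+1}$ for each $x\in A$, and put $z_x=0$ for $x\in\rho$. There is a polytopal $(d-1)$-sphere $\Delta'$, with vertices among $V(\Delta)\cup A$, such that
\begin{enumerate}
\item every facet of $\Delta$ not containing $\rho$ is a facet of $\Delta'$, and
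\item $\varphi\cup F$ is a facet of $\Delta'$ whenever $\varphi$ is a facet of $C$ and $F$ is a lower facet of $\rho\cup A$ for the heights $h_\varphi(z_x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the cone generated by $V(\Delta)$ and the vectors $x+\varepsilon z_x$ for $x\in A$, where $\varepsilon>0$ is small. The functional of a facet not containing $\rho$ is positive on $A$, so that facet persists.

Let $\varphi$ and $F$ be as in (2). Since $\varphi\cup F\cup\{o\}$ is a basis, for small $\varepsilon\ge0$ there is a unique linear functional $\ell_\varepsilon$ that vanishes on $\varphi\cup\{o\}$ and satisfies $\ell_\varepsilon(x+\varepsilon z_x)=h_\varphi(z_x)$ for $x\in F$. It depends continuously on $\varepsilon$. The functional $h_\varphi/\varepsilon-\ell_\varepsilon$ vanishes on the generators labelled by $\varphi\cup F$. For $x\in(\rho\cup A)\setminus F$, its value at $x+\varepsilon z_x$ tends to $h_\varphi(z_x)-\ell_0(x)>0$ as $\varepsilon\to0$. Its value at a vertex of $\Delta$ outside $\rho\cup\varphi$ tends to $+\infty$. Hence $\varphi\cup F$ spans a facet.

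Finally, rescale the generators into the hyperplane and perturb them into general position. All the facets found above survive.
\end{proof}

We call $\Delta'$ a \textbf{refinement at $\rho$}. The facets in (1) are \textbf{old} and all others are \textbf{new}. Every face of $\Delta$ not containing $\rho$ lies in an old facet, so it survives. A face of $\Delta$ that lies only in old facets keeps its link. The set of new facets has the same boundary as the set of facets of $\Delta$ containing $\rho$, namely the boundary of the set of old facets.

Here is the simplest case. Let $\Lambda$ be a polytopal $(m-1)$-sphere with a facet $\rho_0$. A Schlegel diagram realizes the facets of $\Lambda-\rho_0$ as the lower facets of a configuration in $\conv\rho$, with $\rho_0$ identified with $\rho$ and with heights $\omega$ vanishing on $\rho$. Taking $z_x=\omega(x)o$ gives a refinement that contains $C*(\Lambda-\rho_0)$. We call this \textbf{inserting $\Lambda$ at $\rho$}. If $\rho$ is a facet, the result is the connected sum of $\Delta$ and $\Lambda$.

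We also need the standard derived subdivision relative to a subcomplex.

\begin{lemma}\label{derived}
Let $L$ be a flag subcomplex of a polytopal sphere $\Delta$. Then $\Delta$ has a flag polytopal subdivision in which no face of $L$ is subdivided.
\end{lemma}

\begin{proof}
Perform stellar subdivisions at all faces outside $L$, in order of decreasing dimension. This preserves polytopality \cite{ES}. A face of the result consists of a face $\alpha\in L$ and the barycenters of a chain of faces outside $L$, each containing $\alpha$. In a clique of the result, the vertices from $L$ are pairwise adjacent in $L$, so they form a face $\alpha$ of $L$. The other vertices are barycenters of pairwise comparable faces containing $\alpha$. So the clique is a face.
\end{proof}

\subsection{Ramsey graphs}

An \textbf{ordered graph} is a graph with a linear order on its vertices. An \textbf{octahedron} in an ordered graph is an induced subgraph $H$ on six vertices
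\[
a_1<a_2<v_1<v_2<b_1<b_2
\]
whose only non-edges are $a_1a_2$, $v_1v_2$ and $b_1b_2$. Thus $\Cl(H)\cong O_3$, and $H$ contains no $K_4$. The following is a special case of the Ramsey theorem for ordered $K_4$-free graphs.

\begin{theorem}[Ne\v set\v ril and R\"odl \cite{NR}]\label{ramsey}
For every $r$ there is a finite ordered $K_4$-free graph such that every coloring of its edges with $r$ colors has a monochromatic octahedron.
\end{theorem}

\section{Subcomplexes that force a large shedding face}\label{weaves}

Let $C$ be a simplicial sphere whose $M\ge2$ facets have $q$ vertices each, and suppose $m=d-q\ge3$. Put $g=8M^3$ and $X=\{1,\dots,g\}^2$. Number the facets of $C$ from $1$ to $M$, and give the $j$th facet $\varphi$ the linear function
\[
\lambda_\varphi(x,y)=x+(j+1/g)\,y .
\]
This function is injective on $X$. Let $P_\varphi$ be a path with $2g^2+1$ vertices, whose vertices in even positions are the elements of $X$ in increasing order of $\lambda_\varphi$. Let $S_\varphi$ be a copy of $O_{m-2}$. The vertices of $S_\varphi$ and the vertices of $P_\varphi$ in odd positions are \textbf{private} to $\varphi$: they are used for no other facet of $C$.

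\begin{definition}
The \textbf{weave} over $C$ is the pure $(d-1)$-dimensional complex
\[
W(C)=\bigcup_{\varphi}\ \varphi*S_\varphi*P_\varphi ,
\]
where $\varphi$ runs over the facets of $C$.
\end{definition}

\begin{proposition}\label{force}
Consider a weak decomposition of a polytopal $(d-1)$-sphere containing $W(C)$. Suppose that $t(\sigma)<t(\varphi)$ for every facet $\varphi$ of $C$ and every facet $\sigma$ of $\varphi*S_\varphi*P_\varphi$. Then some shedding face has dimension $q$.
\end{proposition}

\begin{proof}
Let $u$ be an interior vertex of $P_\varphi$, with neighbors $u^-$ and $u^+$. The link of $\varphi+u$ is an $(m-2)$-sphere containing the suspension of $S_\varphi$ with apexes $u^-,u^+$, so it equals this suspension. Lemma~\ref{life}(a) gives
\[
t(\varphi+u)<t(\varphi)
\qquad\text{and}\qquad
t(\varphi+u)\le\max\{t(\varphi+u^-),\,t(\varphi+u^+)\}.
\]
By the first inequality and Lemma~\ref{life}(b), the numbers $t(\varphi+u)$ are distinct for distinct interior vertices $u$. By the second, they first decrease and then increase along the interior of the path, where either phase may be empty. Thus $X$ splits into two parts, on each of which $t(\varphi+\xi)$ is a strictly monotone function of $\lambda_\varphi(\xi)$.

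For facets $\varphi\ne\psi$ of $C$, call $\xi\in X$ a \emph{tie} if $t(\varphi+\xi)=t(\psi+\xi)$. The two splittings divide the ties into four classes. If we list one class by its common lifetimes, both $\lambda_\varphi$ and $\lambda_\psi$ are monotone along the list. Any two distinct points of $X$ satisfy
\[
|\lambda_\varphi(\xi)-\lambda_\varphi(\xi')|+|\lambda_\psi(\xi)-\lambda_\psi(\xi')|\ge1 .
\]
This is clear if their second coordinates agree, and otherwise it follows by considering $\lambda_\varphi-\lambda_\psi$. Each function varies by at most $(M+2)(g-1)$ on $X$, so a class has at most $2(M+2)g$ elements. The number of points that are ties for some pair is therefore at most
\[
\binom M2\cdot 8(M+2)g<8M^3g=|X| .
\]

Choose $\xi\in X$ that is not a tie for any pair, choose $\varphi$ minimizing $t(\varphi+\xi)$, and put $\mu=\varphi+\xi$. We know that $t(\mu-\xi)>t(\mu)$. For $s\in\varphi$, let $\psi$ be the other facet of $C$ containing $\varphi-s$. Then
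\[
t(\mu-s)\ge t(\psi+\xi)>t(\mu).
\]
By Lemma~\ref{life}(c), $\mu$ is a shedding face. It has $q+1$ vertices.
\end{proof}

\begin{proposition}\label{realize}
Let $\rho$ be a face with $m<d$ vertices and link $C$ in a polytopal $(d-1)$-sphere $\Delta$. Suppose that $m\ge5$, or that $m=3$ and $\Delta$ is the boundary of a simplex. Then some refinement at $\rho$ contains $W(C)$, with $X$ and all private vertices newly added.
\end{proposition}

\begin{proof}
We first treat a single facet $\varphi$. Suppose that $X$ is placed in $\R^{m-1}$ so that $\lambda=\lambda_\varphi$ extends to an affine function, and that the heights on $X$ are a positive multiple of $\lambda^2$ plus an affine function. We claim that the private vertices can be given positions and heights that make all facets of $S_\varphi*P_\varphi$ lower facets.

We may assume that the heights are $\lambda^2$. Use coordinates $(\lambda,u)\in\R\times\R^{m-2}$. Place the private vertices of $P_\varphi$, also at height $\lambda^2$, so that $\lambda$ increases strictly along the path. Place the vertices of $S_\varphi$ at $(0,\pm Re_i)$, at height $\sqrt R$. Take a facet of $S_\varphi$ and an edge of $P_\varphi$ with $\lambda$-values $\alpha<\beta$. An interpolating function $\ell=c_0+c_1\lambda+\sum k_iu_i$ must satisfy two equations from the edge and the equations $c_0/R\pm k_i=R^{-1/2}$. As $R\to\infty$, this system tends to a nonsingular one, with solution $(\alpha+\beta)\lambda-\alpha\beta$. For large $R$ the other vertices of the path lie strictly above $\ell$, since $(\lambda-\alpha)(\lambda-\beta)>0$ on them. So do the other vertices of $S_\varphi$, where $\ell$ takes the value $2c_0-\sqrt R$. This proves the claim.

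Suppose $m\ge5$. Place $(x,y)\in X$ at $(x,y,x^2-y^2,xy,0,\dots,0)$, at height $x^2+y^2$. The identity
\[
(x+\theta y)^2=\tfrac{1+\theta^2}{2}(x^2+y^2)+\tfrac{1-\theta^2}{2}(x^2-y^2)+2\theta xy
\]
shows that the claim applies to every $\varphi$, with the same positions and heights on $X$. Add the private vertices for all $\varphi$, and shrink the whole configuration into the interior of $\conv\rho$. Subtract a large constant from all heights, so that the vertices of $\rho$, at height $0$, do not disturb the required lower facets. Call the resulting heights $\omega$. In Lemma~\ref{refine} take
\[
z_\xi=\omega(\xi)\,o\quad(\xi\in X),
\qquad
z_u=\omega(u)\,o+K\sum_{s\in\varphi}s\quad(u\text{ private to }\varphi).
\]
For $u$ private to $\varphi$ we have $h_\varphi(z_u)=\omega(u)$, while $h_\psi(z_u)\to\infty$ as $K\to\infty$ for every $\psi\ne\varphi$. So for large $K$ the refinement contains $W(C)$.

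Now suppose that $m=3$ and $\Delta$ is the boundary of a simplex. The functionals $h_\varphi$ are then linearly independent, so the heights for different $\varphi$ can be prescribed independently. Leave $X$ in $\R^2$. For each $\varphi$, use the heights $\lambda_\varphi^2$ on $X$, apply the claim, and give very large heights to the vertices private to other facets. Shrink and subtract a constant as before, and apply Lemma~\ref{refine}.
\end{proof}

\section{The flag examples}\label{flagsection}

\begin{theorem}\label{flag}
For every $d\ge12$ there is a flag simplicial $d$-polytope all of whose weak decompositions have a shedding face of dimension $d-11$. In particular, it is not weakly $(d-12)$-decomposable.
\end{theorem}

We will use many weaves over copies of $O_{d-11}$. Given a weak decomposition, we find a copy that meets the hypothesis of Proposition~\ref{force} by choosing its antipodal pairs one at a time. Each choice is made inside the following sphere.

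\begin{lemma}\label{pool}
Let $m\ge12$ and let $\Gamma$ be an ordered $K_4$-free graph. There is a polytopal $(m-1)$-sphere $\Lambda$ with a facet $\rho_0$ such that
\begin{enumerate}
\item $\Cl(\Gamma)$ is a subcomplex of $\Lambda$;
\item for each octahedron $H$ in $\Gamma$, some vertex $c_H$ of $\Lambda$ has link $\Cl(H)*N_H$, where $N_H\cong O_{m-4}$;
\item the sets $\rho_0$, $V(\Gamma)$ and all the sets $V(N_H)+c_H$ are pairwise disjoint.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the polytope of all $(y,u,s)\in\R^6\times\R^{m-7}\times\R$ with
\[
y\ge0,\qquad 0\le s\le2,\qquad |u_j|\le1+s,\qquad |y_{2i-1}+y_{2i}-2|\le1+s
\]
for all $j$ and for $i=1,2,3$. Its facet $s=0$ is a product of three quadrilaterals and $m-7$ segments. This is a combinatorial $(m-1)$-cube in which $y_{2i-1}=0$ and $y_{2i}=0$ are opposite facets. Exactly $m$ inequalities are tight at each vertex of this cube, and also at the vertex with $y=0$, $u=(3,\dots,3)$, $s=2$. These vertices survive a small perturbation that makes the polytope simple.

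Let $\Theta$ be the boundary of the polar polytope. It has a vertex $c$ with link $O_3*N$, where $N\cong O_{m-4}$, and a facet $\sigma\not\ni c$ that contains all six vertices of $O_3$. If $\sigma$ contains a vertex of $N$, subdivide $\sigma$ stellarly and replace it by the new facet that omits this vertex. Repeating this, we may assume that $\sigma$ is disjoint from $N$.

Now start with a cyclic $m$-polytope whose vertex set $V$ contains $V(\Gamma)$. Since $m\ge12$, any six elements of $V$ form a face. For each octahedron $H$ in turn, choose a facet containing $V(H)$ and form the connected sum with a copy of $\Theta$ along $\sigma$, matching $O_3$ with $\Cl(H)$. This creates $c_H$ and $N_H$, and destroys no face with at most six vertices. A facet containing an earlier vertex $c_{H'}$ has only three vertices in $V$, so it is never chosen, and the link of $c_{H'}$ is preserved. Finally, form the connected sum with a cross-polytope along a facet containing six elements of $V$. Let $\rho_0$ be the opposite facet of that cross-polytope.
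\end{proof}

\begin{proof}[Proof of Theorem~\ref{flag}]
\emph{The construction.} We refine a polytopal sphere repeatedly, at faces that we call \emph{sites}. The sites form a rooted forest. When a site $\rho$ of depth $q$ is processed, its link $C_\rho$ is a copy of $O_q$. Each site also has a \emph{region} $\mathcal R_\rho$, a set of facets that includes all facets containing $\rho$.

Start with the boundary of a $d$-simplex. Two of its facets are the sites of depth $0$, and each is the only member of its own region. A site $\rho$ of depth $q$ is processed as follows.

Suppose $q<d-11$, so that $\rho$ has $m=d-q\ge12$ vertices. Take a graph $\Gamma_\rho$ from Theorem~\ref{ramsey} with $r=2^{2^q}$, and insert the sphere $\Lambda$ of Lemma~\ref{pool} at $\rho$. The result contains
\[
L_\rho=C_\rho*\Bigl(\Cl(\Gamma_\rho)\cup\bigcup_H \Cl(H)*N_H\Bigr),
\]
and the link of $c_H$ is $C_\rho*\Cl(H)*N_H$. For each octahedron $H$, choose a facet $\nu$ of $N_H$ and declare
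\[
\rho_H=\{c_H,a_1,b_1\}\cup\nu
\]
to be a child of $\rho$. Its link is the join of $C_\rho$ with the antipodal pair $v_1,v_2$, which is a copy of $O_{q+1}$. Its region is the set of facets containing $c_H$.

Suppose $q=d-11$. Use Proposition~\ref{realize} to refine at $\rho$ so that the result contains $L_\rho=W(C_\rho)$. This site has no children.

In both cases, the new facets replace the facets containing $\rho$ in the regions of $\rho$ and of its ancestors. This changes the boundary of no region. Distinct vertices $c_H$ are not adjacent, so two regions are disjoint unless one site is an ancestor of the other. Hence processing a site does not change the links of the sites that are waiting to be processed.

Let $L$ be the union of all the $L_\rho$. Every site contains a vertex $c_H$ or a vertex of the initial simplex, and $L$ has no such vertex. So $L$ is a subcomplex of the final sphere.

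\medskip
\emph{The complex $L$ is flag.} First consider a single $L_\rho$. Suppose $\rho$ has children. A clique that meets $N_H$ lies in the induced flag subcomplex $C_\rho*\Cl(H)*N_H$, and any other clique lies in the induced flag subcomplex $C_\rho*\Cl(\Gamma_\rho)$. Suppose instead that $L_\rho$ is a weave. No two elements of $X$ are adjacent, so a clique containing a vertex private to $\varphi$ lies in the induced flag subcomplex $\varphi*S_\varphi*P_\varphi$. Any other clique consists of a face of $C_\rho$ and at most one element of $X$, so it is a face too. Thus $L_\rho$ is flag.

Say that the vertices of $L_\rho$ outside $C_\rho$ are \emph{born} at $\rho$. The complex $C_\rho$ has one antipodal pair born at each proper ancestor of $\rho$. Let $xy$ be an edge of $L$, where $x$ is born at $\rho$ and $y$ is born at a site of no greater depth. We claim that $xy\in L_\rho$. If not, it is an edge of $C_{\rho'}$ for a proper descendant $\rho'$ of $\rho$. Then $y$ is not the antipode of $x$, so $y$ is a vertex of $C_\rho$, and $xy$ lies in $L_\rho$ after all.

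The claim shows that antipodal vertices of any $C_\rho$ are not adjacent in $L$. Given a clique of $L$, let $\rho$ be a deepest site at which one of its vertices is born. By the claim and the last remark, it is a clique of $L_\rho$, and hence a face.

\medskip
Apply Lemma~\ref{derived} to $L$, and call the resulting flag polytopal sphere $\Delta$. In each region, replace every facet by its pieces. Then $\Delta$ contains $L$, and the regions have the following properties.
\begin{enumerate}
\item[(i)] The two regions of depth $0$ are disjoint, and $\mathcal R_{\rho_H}\subseteq\mathcal R_\rho$.
\item[(ii)] Every facet containing a vertex of $\Gamma_\rho$ belongs to $\mathcal R_\rho$.
\item[(iii)] The boundary of $\mathcal R_{\rho_H}$ consists of the facets of $C_\rho*\Cl(H)*N_H$.
\end{enumerate}
Each property holds when the objects in it are created and is kept by later refinements. The last subdivision keeps (iii) because those ridges lie in $L$.

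\medskip
\emph{Finding a large shedding face.} Fix a weak decomposition of $\Delta$. Call a site $\rho$ \emph{good} if
\[
t(\sigma)<t(\varphi)\quad\text{whenever $\varphi$ is a facet of $C_\rho$ and }\varphi\subseteq\sigma\in\mathcal R_\rho .
\]
One of the two regions of depth $0$ does not contain the facet of infinite lifetime. Since $t(\emptyset)=\infty$, its site is good. We show that a good site $\rho$ of depth $q<d-11$ has a good child.

Let $\varphi$ be a facet of $C_\rho$. By (ii) and Lemma~\ref{life}(a), we have $t(\varphi+x)<t(\varphi)$ for every vertex $x$ of $\Gamma_\rho$. By Lemma~\ref{life}(b), these lifetimes are distinct. Color each edge $xy$ of $\Gamma_\rho$, where $x<y$, by the set
\[
\{\varphi : t(\varphi+x)<t(\varphi+y)\}.
\]
There are at most $2^{2^q}$ colors, so some octahedron $H$ is monochromatic. For each $\varphi$, therefore, one of the pairs $\{a_1,a_2\}$ and $\{b_1,b_2\}$, call it $\{e_1,e_2\}$, satisfies
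\begin{equation}\label{early}
\max\{t(\varphi+e_1),t(\varphi+e_2)\}<\min\{t(\varphi+v_1),t(\varphi+v_2)\}.
\end{equation}
It is the first pair if $\varphi$ belongs to the color of $H$, and the second pair otherwise.

Since $\rho$ is good, (i) lets us apply Lemma~\ref{life}(d) to the members of $\mathcal R_{\rho_H}$ that contain $\varphi$. We obtain a ridge $\eta\supseteq\varphi$ that lies in exactly one of them and outlives them all. Both facets through $\eta$ contain $\varphi$, so $\eta$ is in the boundary of $\mathcal R_{\rho_H}$. By (iii), it contains $e_1$ or $e_2$. Now \eqref{early} gives
\[
t(\sigma)<t(\eta)<\min\{t(\varphi+v_1),t(\varphi+v_2)\}
\qquad\text{whenever }\varphi\subseteq\sigma\in\mathcal R_{\rho_H}.
\]
The facets of $C_{\rho_H}$ are the sets $\varphi+v_1$ and $\varphi+v_2$, so $\rho_H$ is good.

By induction, some site of depth $d-11$ is good. The facets of its weave lie in its region, so Proposition~\ref{force} gives a shedding face of dimension $d-11$.
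\end{proof}

The number $12$ is the dimension needed for a polytope with many vertices to be $6$-neighborly. We have not determined the best constant for flag polytopes. By \cite{AB}, all the polytopes in Theorem~\ref{flag} satisfy the Hirsch bound.

\section{Random polytopes}\label{randomsection}

\begin{theorem}\label{random}
Fix $d\ge4$.
\begin{enumerate}
\item Among the combinatorial types of simplicial $d$-polytopes with at most $N$ facets, the proportion that are weakly $(d-4)$-decomposable tends to $0$ exponentially in $N$.
\item The probability that the convex hull of $n$ independent uniform points in a $d$-dimensional ball is weakly $(d-4)$-decomposable tends to $0$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

Both parts follow from the existence of an obstruction that does not depend on the rest of the polytope.

\begin{lemma}\label{local}
For each $d\ge4$ there is a polytopal $(d-1)$-sphere $\Sigma$ with a facet $\sigma_0$ such that the ball $B=\Sigma-\sigma_0$ has the following property. A polytopal $(d-1)$-sphere that contains two copies of $B$ with no common facet is not weakly $(d-4)$-decomposable.
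\end{lemma}

\begin{proof}
Split the vertices of a $d$-simplex as $\pi\cup\rho$, with $|\pi|=d-2$ and $|\rho|=3$. In the boundary of the simplex, the link of $\rho$ is $\partial\pi$. Proposition~\ref{realize} gives a polytopal sphere $\Sigma'$ containing $W(\partial\pi)$. It has an old facet containing $\pi$, and that facet is not in the weave.

Take the boundary of another $d$-simplex, with vertex set $\sigma_0+w$. For each $u\in\sigma_0$, glue a copy of $\Sigma'$ along this old facet to the facet $\sigma_0-u+w$, so that $\pi$ is identified with a subset $\pi_u$ of $\sigma_0-u$. Let $\Sigma$ be the resulting connected sum.

In any weak decomposition of a sphere with two such copies of $B$, one copy avoids the facet of infinite lifetime. By Lemma~\ref{life}(d) with $\varphi=\emptyset$, some ridge $\sigma_0-u$ outlives all facets of this copy. So does every subset of $\pi_u$. Proposition~\ref{force}, applied to $W(\partial\pi_u)$, gives a shedding face of dimension $d-3$.
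\end{proof}

It remains to find two copies of $B$. For (1) we follow the pattern argument that Bender, Gao and Richmond \cite{BGR} used for maps. For (2) we use small caps, as is standard for random polytopes \cite{Barany}.

\begin{proof}[Proof of Theorem~\ref{random}]
(1) Let $p(N)$ be the number of types with at most $N$ facets. It grows at most exponentially, since the same is true of shellable spheres \cite{BZ}. The two summands of a connected sum can be recovered from the $d$ vertices along which they were glued. Hence $p(N)p(N')$ is at most $p(N+N')$ times a polynomial in $N+N'$. By the version of Fekete's lemma in \cite{dBE}, which allows a logarithmic error in superadditivity, the finite limit $\gamma=\lim p(N)^{1/N}$ exists.

Let $B$ have $b$ facets. An embedding of $B$ in a $(d-1)$-sphere is determined by its restriction to one facet. So each facet of such a sphere lies in at most $b\,d!$ copies of $B$. Put $\kappa=b^2d!$. By Lemma~\ref{local}, a weakly $(d-4)$-decomposable polytopal sphere contains at most $\kappa$ copies of $B$.

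Let $w_n$ be the number of types of such spheres with exactly $n$ facets. Fix a small $\delta>0$ and put $j=\lfloor\delta n\rfloor$. In one of these spheres, choose $j$ facets and replace each by $B$. The result is polytopal, has at most $n+bj$ facets, and contains at most $\kappa(j+1)$ copies of $B$. The result and the set of inserted copies determine the original sphere and the chosen facets up to isomorphism. The original sphere has at most $d!\,n$ automorphisms, so
\[
\frac{w_n}{d!\,n}\binom nj\le 2^{\kappa(j+1)}\,p(n+bj).
\]
Since $\binom nj\ge\delta^{-j}$, we obtain
\[
\limsup_{n\to\infty} w_n^{1/n}\le\gamma\,(\delta\,2^{\kappa}\gamma^{b})^{\delta}<\gamma
\]
for small $\delta$. The left side is at least $1$, because stacked polytopes are $0$-decomposable \cite{PB}. It follows that $(w_1+\dots+w_N)/p(N)$ tends to $0$ exponentially.

\medskip
(2) Write the unit ball as $\{(u,z)\in\R^{d-1}\times\R:|u|^2\le2z-z^2\}$. Choose $h$ so that the cap $z\le h$ has probability $1/n$, and divide $u$ by $\sqrt h$ and $z$ by $h$. For $n\ge2$ the rescaled ball contains $D=\{|u|^2\le z\le1\}$ and lies in $\{|u|^2\le2z\}$. The cap becomes its part with $z\le1$.

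By a Schlegel diagram, the facets of $B$ are the lower facets of a finite set $Y\subset\R^{d-1}\times\R$. Apply the map $(u,z)\mapsto(\varepsilon u,\frac12+\varepsilon^2z)$ with a small fixed $\varepsilon$. Then $Y$ lies in the interior of $D$, and each of these facets lies in a hyperplane $z=c+\langle k,u\rangle$ with $c<3/5$ and $|k|<1/5$. Every point of the rescaled ball with $z\ge1$ is strictly above these hyperplanes, since $\frac35+\frac15\sqrt{2z}<z$. Choose disjoint neighborhoods $U_y\subset D$ of the points $y\in Y$, independent of $n$, such that all of this remains true when each $y$ moves within $U_y$.

Let $E$ be the event that the cap contains exactly $r=|Y|$ sample points, one in each $U_y$. On $E$ these points span a copy of $B$ in the boundary of the convex hull, which is almost surely simplicial. Let $p_y$ be the probability of $U_y$. The numbers $np_y$ are bounded away from $0$, and hence so is
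\[
\Pr(E)=\frac{n!}{(n-r)!}\Bigl(1-\frac1n\Bigr)^{n-r}\prod_yp_y
\]
for large $n$. If $E'$ is the corresponding event for a disjoint congruent cap, then
\[
\Pr(E\cap E')=\frac{n!}{(n-2r)!}\Bigl(1-\frac2n\Bigr)^{n-2r}\prod_yp_y^2=(1+o(1))\Pr(E)^2 .
\]
As $h\to0$, we can choose a number of pairwise disjoint caps that tends to infinity. By Chebyshev's inequality, at least two of their events occur with probability tending to $1$. Lemma~\ref{local} completes the proof.
\end{proof}

\end{document}
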